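# A Short Proof of the Regret Bound for NeuralUCB

Claude

*Autonomous unpublished manuscript*

**Abstract.** NeuralUCB is a contextual bandit algorithm that predicts rewards with a deep ReLU network and explores using the network's gradients. We give a short proof of the $\tilde O(\tilde d\sqrt T)$ regret theorem of Zhou, Li and Gu, for the unmodified algorithm and with the stated constants. Whenever the bound is nontrivial, the trained network agrees to within $1/T$ with ridge regression on the gradients that the algorithm has itself recorded. One contraction estimate proves this, and the linear bandit argument then applies. Beyond textbook facts, we use only the self-normalized martingale inequality and the convergence of the tangent kernel at initialization.

## 1 Introduction

In a stochastic contextual bandit, a learner repeatedly picks one of $K$ feature vectors and observes a noisy reward for its choice. When the mean reward is linear, optimistic algorithms have a brief analysis: ridge regression supplies confidence intervals, and a determinant controls the sum of their widths (Abbasi-Yadkori et al., 2011).

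Zhou, Li and Gu (2020) carried this guarantee over to deep networks with their algorithm NeuralUCB. Their proof takes ten lemmas of their own and six imported results. It builds a confidence set from the gradients at initialization, whereas the algorithm uses gradients at the trained parameters, so two design matrices must be compared. To control training, it bounds the nonlinear loss, runs a second gradient descent on a linearized model, and couples the two trajectories.

In this paper we show that these constructions can be dropped. The gradient recorded in round $t$ is known before the reward of round $t$. Ridge regression on the recorded gradients therefore has a confidence ellipsoid in the algorithm's own design matrix. Up to a small error, each training step is a linear contraction toward that same ridge estimate.

The paper contributes the following.

- We prove the main theorem of Zhou et al. (2020, Theorem 4.5) by a single induction over rounds. There is no second design matrix, no auxiliary trajectory and no analysis of the training loss.
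- We replace the three network perturbation results imported by the original proof with one direct argument, which covers the symmetric initialization that NeuralUCB uses.
- At no extra cost, the required width becomes independent of the least eigenvalue of the kernel matrix.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_A=\sqrt{v^\top Av}$, and $\circ$ for the entrywise product. The restriction of $v$ to an index set $\mathcal I$ is $v_{\mathcal I}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Problem Setting

In round $t=1,\dots,T$ the learner sees contexts $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$, selects $x_t=x_{t,a_t}$, and receives
$$r_t=h(x_t)+\xi_t,\qquad 0\le h\le1.$$
We list all contexts as $x^1,\dots,x^{TK}$ and treat them as fixed in advance; Remark 5.3 covers adaptive contexts. Let $\mathcal F_{t-1}$ contain everything determined before $r_t$ is revealed. The noise is conditionally $\nu$-sub-Gaussian: $\mathbb E[e^{b\xi_t}\mid\mathcal F_{t-1}]\le e^{b^2\nu^2/2}$ for all real $b$. The regret is
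$$R_T=\sum_{t=1}^T\Big(\max_a h(x_{t,a})-h(x_t)\Big).$$

The network has depth $L\ge2$ and width $m$, with $m$ and $d$ even:
$$f(x;\theta)=\sqrt m\,W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_1x)\big),\qquad \sigma(z)=\max\{z,0\}.$$
Here $W_1$ is $m\times d$, $W_L$ is $1\times m$, the other matrices are $m\times m$, and $\theta$ lists all their entries. The gradient $g(x;\theta)=\nabla_\theta f(x;\theta)$ is computed with $\sigma'(z)=\mathbf 1\{z>0\}$.

## 3 The NeuralUCB Algorithm

We recall the algorithm of Zhou et al. (2020). Its parameters are $\lambda,\nu,\delta,S$, a step size $\eta$ and a number $J$ of training steps.

**Initialization.** The layers of $\theta_0$ are independent. For $l<L$, $W_l=\operatorname{diag}(W,W)$, where $W$ has independent $N(0,4/m)$ entries. The last layer is $(w^\top,-w^\top)$, where $w$ has independent $N(0,2/m)$ entries. Set $Z_0=\lambda I$.

**Learning.** Round $t$ has three steps.

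1. Play an action $a_t$ maximizing
$$U_{t,a}=f(x_{t,a};\theta_{t-1})+\gamma_{t-1}\big\|g(x_{t,a};\theta_{t-1})/\sqrt m\big\|_{Z_{t-1}^{-1}}.$$
2. Set $\phi_t=g(x_t;\theta_{t-1})/\sqrt m$ and $Z_t=Z_{t-1}+\phi_t\phi_t^\top$.
3. Obtain $\theta_t$ by $J$ gradient steps of size $\eta$, starting from $\theta_0$, on
$$\frac12\sum_{i\le t}\big(f(x_i;\theta)-r_i\big)^2+\frac{m\lambda}2\|\theta-\theta_0\|^2.$$

Put $\ell_t=\log\det(Z_t/\lambda)$ and $\mu=m^{-1/6}\sqrt{\log m}$. For $t\ge0$ the exploration coefficient is
$$
\begin{aligned}
\gamma_t={}&\sqrt{1+c_1\mu L^4t^{7/6}\lambda^{-7/6}}\,\Big(\nu\sqrt{\ell_t+c_2\mu L^4t^{5/3}\lambda^{-1/6}-2\log\delta}+\sqrt\lambda S\Big)\\
&+(\lambda+c_3tL)\Big[(1-\eta m\lambda)^{J/2}\sqrt{t/\lambda}+\mu L^{7/2}t^{5/3}\lambda^{-5/3}\big(1+\sqrt{t/\lambda}\big)\Big].
\end{aligned}\tag{1}
$$
Our proof allows any absolute constants $c_1,c_2,c_3\ge0$. Throughout, a negative base under the exponent $J/2$ is read as zero.

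## 4 Regret Analysis

The theorem is stated in terms of the neural tangent kernel (Jacot et al., 2018), normalized as in Cao and Gu (2019).

**Definition 4.1.** Let $\Sigma^{(1)}=\tilde H^{(1)}$ be the Gram matrix of $x^1,\dots,x^{TK}$. With $v\sim N(0,\Sigma^{(l)})$, define
$$\Sigma^{(l+1)}=2\,\mathbb E[\sigma(v)\sigma(v)^\top],\qquad \tilde H^{(l+1)}=\tilde H^{(l)}\circ2\,\mathbb E[\sigma'(v)\sigma'(v)^\top]+\Sigma^{(l+1)}.$$
Set $\tilde H=\tilde H^{(L)}$ and $H=(\tilde H+\Sigma^{(L)})/2$.

**Assumption 4.2.** We have $H\succeq\lambda_0I$ for some $\lambda_0>0$. Every context is a unit vector whose first and second halves coincide.

The symmetry gives $f(x^i;\theta_0)=0$. The Schur product theorem gives $0\preceq\Sigma^{(L)}\preceq\tilde H$, and the recursion gives $\Sigma^{(l)}_{ii}=1$ and $\tilde H^{(l)}_{ii}=l$. Hence
$$H\preceq\tilde H\preceq2H,\qquad \tilde H_{ii}=L.\tag{2}$$

**Definition 4.3.** The effective dimension is $\tilde d=\log\det(I+H/\lambda)/\log(1+TK/\lambda)$. We abbreviate
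$$\Gamma=\tilde d\log(1+TK/\lambda)+2.$$

**Theorem 4.4** (Zhou et al., 2020). *Let $\mathbf h=(h(x^i))_{i\le TK}$, $C_1=3/2$ and $C_2=\max\{1,c_3\}$. Suppose that Assumption 4.2 holds, $\delta\in(0,1)$, and*
$$m\ge\operatorname{poly}\big(T,L,K,\log(1/\delta)\big),\qquad \eta=C_1(mTL+m\lambda)^{-1},$$
$$\lambda\ge\max\{1,S^{-2}\},\qquad S\ge\sqrt{2\,\mathbf h^\top H^{-1}\mathbf h}.$$
*Then for any $J$, with probability at least $1-\delta$,*
$$R_T\le3\sqrt{T\Gamma}\left[\nu\sqrt{\Gamma-2\log\delta}+(\lambda+C_2TL)\Big(1-\frac\lambda{TL}\Big)^{J/2}\sqrt{\frac T\lambda}+2\sqrt\lambda S\right]+1.\tag{3}$$

**Remark 4.5.** The original statement also lets the width depend on $\lambda^{-1}$, $\lambda_0^{-1}$ and $S^{-1}$. Like that statement, ours leaves the degree of the polynomial unspecified. For any $0<C_1<3/2$, the same proof gives (3) with $1-\eta m\lambda$ in place of $1-\lambda/(TL)$.

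**Remark 4.6.** The proof also repairs two points in the original argument. First, Lemma C.2 there uses $|r_t|\le1$, which sub-Gaussian noise does not guarantee. Second, under the symmetric initialization the normalized Gram matrix of the gradients converges to $\tilde H$, rather than to $H$ as stated in Lemma B.1 there. This can cost a factor of two in the log-determinant, which we recover in (9).

## 5 Proof of Main Result

Three features separate NeuralUCB from a linear bandit algorithm.

- *The features move.* They are predictable, which is all that the martingale inequality requires.
- *The loss is not convex.* Near initialization its gradient is close to that of a ridge regression loss, which suffices for contraction.
- *Training stops after $J$ steps.* If $J$ is too small for the contraction to finish, the right side of (3) exceeds $T$.

We state two lemmas, proved in Appendix A, and deduce the theorem. First remove $m$ from the notation by setting
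$$u=\sqrt m(\theta-\theta_0),\qquad F_x(u)=f(x;\theta),\qquad \phi_x(u)=g(x;\theta)/\sqrt m.$$
Let $u_t$ correspond to $\theta_t$, so that $u_0=0$ and $\phi_t=\phi_{x_t}(u_{t-1})$. Let $G$ be the matrix with columns $\phi_{x^i}(0)$.

**Lemma 5.1.** *Let $R\ge1$ and $\epsilon,\delta'\in(0,1)$. If $m\ge\operatorname{poly}(T,K,L,R,1/\epsilon,\log(1/\delta'))$, then with probability at least $1-\delta'$:*

*(a) $\|G^\top G-\tilde H\|\le\epsilon^2$;*

*(b) for every context $x$ and every $\|u\|\le R$,*
$$\|\phi_x(u)-\phi_x(0)\|\le\epsilon,\qquad |F_x(u)-\langle\phi_x(0),u\rangle|\le\epsilon R.$$

This is all we need about the network. For the noise we use Theorem 1 of Abbasi-Yadkori et al. (2011). It states that if $\phi_t$ is $\mathcal F_{t-1}$-measurable, and $\xi_t$ is $\mathcal F_t$-measurable and conditionally $\nu$-sub-Gaussian, then with probability at least $1-\delta'$,
$$\Big\|\sum_{i\le t}\xi_i\phi_i\Big\|_{Z_t^{-1}}\le\nu\sqrt{\ell_t-2\log\delta'}\qquad\text{for all }t\ge0.\tag{4}$$
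The algorithm's vectors $\phi_t$ satisfy this hypothesis.

**Accuracy and the good event.** Write $O_*(\epsilon)$ for a quantity of norm at most $(TL)^C\epsilon$, with $C$ absolute. Only a fixed number of such estimates occur below. Since $TL\ge2$, we can take $\epsilon=(TL)^{-C_0}$ with an absolute $C_0$ so large that each of them is at most $1/(10T)$.

Let $\mathcal E$ be the event that both of the following hold:

- Lemma 5.1, with $R=2\sqrt T$ and $\delta'=\epsilon^2\delta$;
- inequality (4), with $\delta'=(1-\epsilon^2)\delta$.

A width as in Theorem 4.4 ensures $\Pr(\mathcal E)\ge1-\delta$ and $\mu\le\epsilon^2$.

Put $\rho=1-\lambda/(TL)$ and define
$$\beta_t=\nu\sqrt{\ell_t-2\log\delta}+\sqrt\lambda S,$$
$$B(\ell)=\nu\sqrt{\ell-2\log\delta}+(\lambda+C_2TL)\rho^{J/2}\sqrt{T/\lambda}+2\sqrt\lambda S.$$
The claim (3) reads $R_T\le3\sqrt{T\Gamma}\,B(\Gamma)+1$. We will see that it is trivial unless
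$$\lambda\le TL/2\qquad\text{and}\qquad B(\Gamma)\le\sqrt T/4.\tag{5}$$
With $\alpha=\eta m=\frac3{2(TL+\lambda)}$, these conditions imply
$$\tfrac12\le1-\alpha\lambda\le\rho,\qquad \nu,S\le\sqrt T,\qquad \rho^J\le\frac\lambda{16T^2L^2}.\tag{6}$$

**Lemma 5.2.** *Assume (5). On $\mathcal E$ we have $\ell_T\le2\Gamma$, and for all $0\le t<T$ and all contexts $x$,*
$$|F_x(u_t)-h(x)|\le\beta_t\|\phi_x(u_t)\|_{Z_t^{-1}}+\frac1{2T}.$$

**Proof of Theorem 4.4.** If $B(\Gamma)>\sqrt T/4$, then (3) follows from $R_T\le T$ and $\Gamma\ge2$. Next, Cauchy–Schwarz and (2) give $h(x^i)^2\le H_{ii}\,\mathbf h^\top H^{-1}\mathbf h\le LS^2$. So if $\lambda>TL/2$, then $R_T\le T\sqrt L\,S\le\sqrt{2T\lambda}\,S$, and (3) follows again. We may therefore assume (5) and work on $\mathcal E$.

By Lemma 5.2, $\beta_t\le B(2\Gamma)\le\sqrt T$. The terms containing $\mu$ thus contribute $O_*(\epsilon)\le1\le\sqrt\lambda S$ to (1). Together with $1-\alpha\lambda\le\rho$, this gives
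$$\beta_t\le\gamma_t\le B(\ell_t).\tag{7}$$

Let $w_t=\|\phi_t\|_{Z_{t-1}^{-1}}$. By Lemma 5.2, (7) and the choice of $a_t$,
$$\max_ah(x_{t,a})\le U_{t,a_t}+\frac1{2T}\le h(x_t)+2B(\ell_{t-1})w_t+\frac1T.$$
Hence $R_T\le1+\sum_tq_t$, where $q_t=\min\{1,\,2B(\ell_{t-1})w_t\}$.

The matrix determinant lemma gives $\ell_t-\ell_{t-1}=\log(1+w_t^2)$. Using $B\ge2$ and $\log(1+y)\ge y/(1+y)$, we obtain
$$q_t^2\le4B(\ell_{t-1})^2\min\{\tfrac18,w_t^2\}\le\tfrac92B(\ell_{t-1})^2(\ell_t-\ell_{t-1}).\tag{8}$$
The function $B^2$ is increasing, and expanding the square shows that it is concave. Since $0=\ell_0\le\dots\le\ell_T\le2\Gamma$, Jensen's inequality yields
$$\sum_{t=1}^Tq_t^2\le\frac92\int_0^{2\Gamma}B(\ell)^2\,d\ell\le9\,\Gamma B(\Gamma)^2.\tag{9}$$
By Cauchy–Schwarz, $R_T\le1+3\sqrt{T\Gamma}\,B(\Gamma)$. ∎

**Remark 5.3.** Suppose the environment generates contexts and noise from the actions played and a random seed independent of $\theta_0$, and the hypotheses hold on every run. Given the seed, at most $K^T$ context sequences can occur. Apply Lemma 5.1 to each with $\delta'=\epsilon^2\delta K^{-T}$, which keeps the width polynomial. Inequality (4) is unaffected and the rest of the proof is pathwise, so the theorem still holds.

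## 6 Related Work

**Contextual bandits.** The algorithm, the theorem and the idea of representing $h$ linearly in the initial gradients are due to Zhou et al. (2020). We know of no later simplification of their proof for this algorithm. The table shows what replaces its main components.

| Component in Zhou et al. (2020) | Here |
|---|---|
| Second design matrix and transfer of its confidence set (their Lemmas B.3, 5.2) | Inequality (4), applied to $Z_t$ itself |
| Loss bound, linearized trajectory and coupling (their Lemmas B.2, C.2–C.4) | The recursion (14) |
| Three imported perturbation results (their Lemmas B.4–B.6) | Lemma 5.1(b), proved below |

The ridge and determinant arguments follow Abbasi-Yadkori et al. (2011). Treating network error as an additive error in the predictions appears in Zhang et al. (2021), for Thompson sampling with a prescribed $J$, and in Zhu et al. (2021), for pure exploration. Xu et al. (2022) run ridge regression on changing last-layer features as part of a different algorithm. Our ridge estimate is analogous, but it uses full gradients and appears only in the analysis.

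Kassraie and Krause (2022), Salgia et al. (2023) and Bae and Lee (2026) study algorithms whose bonuses use gradients at initialization, so their features do not move. Deb et al. (2024) show that the right side of (3) can be linear in $T$. A new proof does not change that limitation.

**Neural networks.** Lemma 5.1(a) is a consequence of Arora et al. (2019). Estimates like Lemma 5.1(b) are known for independent weights (Allen-Zhu et al., 2019; Cao and Gu, 2019). From Allen-Zhu et al. we take the strategy of counting sign changes and testing products of layers on sparse vectors. The symmetry argument in Appendix B is used there and by Hanin and Nica (2020). We organize these ideas by writing the whole network as one fixed-point equation, as in El Ghaoui et al. (2021). One identity then handles every layer, in both the forward and backward passes.

## 7 Conclusion

Whenever its regret bound is nontrivial, NeuralUCB behaves as linear UCB on its own recorded gradients, with an error of at most $1/T$ per round. The bandit argument sees the network only through (2) and Lemma 5.1, so it applies to any model with those properties. We have not tried to minimize the width, and the least width for which (3) holds remains to be determined.

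## A Proofs of the Lemmas in Section 5

### A.1 Proof of Lemma 5.1

**Part (a).** We use Theorem 3.1 of Arora et al. (2019), which in our indexing reads as follows. Take $L-1$ hidden layers of width $n$, with independent standard Gaussian weight matrices $M_1,\dots,M_L$. For a unit input $a_0$, let $a_l=\sqrt{2/n}\,\sigma(M_la_{l-1})$, and let the output be $M_La_{L-1}$. Fix two unit inputs. If $n\ge CL^6\epsilon_1^{-4}\log(L/\delta_1)$, then with probability at least $1-\delta_1$ the inner product of their parameter gradients is within $L\epsilon_1$ of the corresponding entry of $\tilde H^{(L)}$.

In that network, the gradient with respect to $M_l$ is $b_la_{l-1}^\top$, where
$$b_L=1,\qquad b_l=\sqrt{2/n}\;\sigma'(M_la_{l-1})\circ(M_{l+1}^\top b_{l+1}).$$
Take $n=m/2$, and realize our initialization by $W=\sqrt{2/n}\,M_l$ and $w^\top=M_L/\sqrt n$. Write a context as $x=(a_0,a_0)/\sqrt2$; this correspondence preserves inner products.

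By induction on the layers, our hidden activations are $(a_l,a_l)/\sqrt2$. Likewise, the derivatives of $f/\sqrt m$ with respect to the hidden preactivations are $(b_l,-b_l)/\sqrt2$. Thus $G^\top G$ equals the gradient Gram matrix of the width-$n$ network exactly. Choose $\epsilon_1=\epsilon^2/(TKL)$ and $\delta_1=\delta'/(2T^2K^2)$. A union bound over the entries gives (a) with probability at least $1-\delta'/2$.

**Part (b).** Fix a context $x$. In this part and in Appendix B, $a\lesssim b$ means $a\le(LR\log m)^Cb$. Any quantity $\lesssim m^{-c}$ is below $\epsilon/2$ once $m\ge\operatorname{poly}(L,R,1/\epsilon)$.

View the initial network as having layers $0,\dots,L$ of sizes $1,m,\dots,m,1$, with input value $1$ and weights $V_1=W_1x$ and $V_l=W_l$ for $l\ge2$. List its $N=m(L-1)+2$ units in layer order. Let $V$ be the $N\times N$ matrix with $V_l$ in block $(l,l-1)$ and zeros elsewhere. Let $D$ be the diagonal matrix of *gates*: $\sigma'$ of the preactivation at hidden units, and $1$ at the input and output.

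With $e_1,e_N$ the first and last basis vectors, the forward and backward passes are the triangular systems
$$z=e_1+VDz,\qquad y=e_N+V^\top Dy.\tag{10}$$
The vector $\phi_x(0)$ consists of the blocks $(l,l-1)$ of $(Dy)(Dz)^\top$, with the first block multiplied by the unit vector $x^\top$. Define
$$P=(I-VD)^{-1}V=V(I-DV)^{-1}.$$
Then $(I-VD)^{-1}=I+PD$, $z=e_1+Pe_1$ and $y=e_N+P^\top e_N$. The following facts are proved in Appendix B.

**Lemma A.1.** *Let $s=\lceil m^{3/4}\rceil$ and $m\ge\operatorname{poly}(L)$. With probability at least $1-e^{-\sqrt m}$:*

*(i) $\|P\|\lesssim1$;*

*(ii) every submatrix of $P$ with at most $s$ rows and $s$ columns has norm $\lesssim m^{-1/8}$;*

*(iii) $\|z_{\mathcal I}\|\ge\frac12m^{-17/40}$ for every set $\mathcal I$ of $s$ hidden units.*

The rest of the argument is deterministic. Moving to a point $u$ with $\|u\|\le R$ replaces $V$ by $V+\Delta$, where $\|\Delta\|\le R/\sqrt m$.

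*Switching a few gates has little effect.* Let $\mathcal I$ be any set of at most $s$ hidden units. Let $D'=D+E$ be $D$ with those gates switched, and let $z',y'$ solve (10) with $V+\Delta$ and $D'$. Subtracting the two forward equations gives
$$z'-z=PEz'+\zeta,\qquad \zeta=(I+PD)\Delta D'z'.\tag{11}$$
By (i), $\|z\|\lesssim1$ and $\|\zeta\|\lesssim m^{-1/2}\|z'\|$. By (ii), $\|P_{\mathcal I\mathcal I}\|\le1/2$ and $\|z_{\mathcal I}\|\lesssim m^{-1/8}$.

Restricting (11) to $\mathcal I$ gives $\|z'_{\mathcal I}\|\le2\|z_{\mathcal I}\|+2\|\zeta\|$. Substituting this back gives $\|z'-z\|\lesssim m^{-1/8}+m^{-1/2}\|z'\|$. Using $\|z'\|\le\|z\|+\|z'-z\|$ to absorb the last term, we get
$$\|z'-z\|\lesssim m^{-1/8},\qquad \|\zeta\|\lesssim m^{-1/2}.$$
Consequently $\|D'z'-Dz\|\le\|z'-z\|+\|z_{\mathcal I}\|\lesssim m^{-1/8}$. Since (i) and (ii) also hold for $P^\top$, the same argument gives $\|y\|\lesssim1$ and $\|D'y'-Dy\|\lesssim m^{-1/8}$.

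*Only a few gates switch.* Suppose at least $s$ gates differ between the true networks at $0$ and at $u$. Take $\mathcal I$ to be the first $s$ of them in layer order. Then $D'$ agrees with the true gates at $u$ on all layers before the last layer meeting $\mathcal I$. So $z'$ equals the true preactivation on $\mathcal I$.

Hence $z_iz_i'\le0$ for $i\in\mathcal I$, and both $|z_i|$ and $|z'_i|$ are at most $|z'_i-z_i|$. Restricting (11) to $\mathcal I$ now gives $\|(z'-z)_{\mathcal I}\|\le\frac12\|(z'-z)_{\mathcal I}\|+\|\zeta\|$. Therefore
$$\|z_{\mathcal I}\|\le\|(z'-z)_{\mathcal I}\|\le2\|\zeta\|\lesssim m^{-1/2},$$
which contradicts (iii).

We may thus take $\mathcal I$ to be the full set of switched gates. The outer product formula for the gradient gives $\|\phi_x(u)-\phi_x(0)\|\lesssim m^{-1/8}$, which is at most $\epsilon$.

Finally, $\tau\mapsto F_x(\tau u)$ is continuous and piecewise polynomial on $[0,1]$, and it vanishes at $0$. Its derivative is $\langle\phi_x(\tau u),u\rangle$ except at the finitely many points where gates change. Integration gives the second inequality in (b). A union bound over the contexts costs $TKe^{-\sqrt m}\le\delta'/2$. ∎

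### A.2 Proof of Lemma 5.2

Let $A=G^\top G+\epsilon^2I$. By Lemma 5.1(a) and (2), $A\succeq H$. Put $v=A^{-1}\mathbf h$ and $u^*=Gv$. Then
$$\|u^*\|^2+\epsilon^2\|v\|^2=\mathbf h^\top A^{-1}\mathbf h\le S^2,\qquad \mathbf h-G^\top u^*=\epsilon^2v.$$
So $\|u^*\|\le S$ and $\|\mathbf h-G^\top u^*\|\le\epsilon S$.

Let $\mathcal U=\{u:\|u\|\le2\sqrt T\}$. By Lemma 5.1, (2) and (6), for all contexts $x$ and all $u,u'\in\mathcal U$,
$$
\begin{aligned}
\phi_x(u)&=\phi_x(u')+O_*(\epsilon), &\qquad F_x(u)&=\langle\phi_x(u'),u\rangle+O_*(\epsilon),\\
\|\phi_x(u)\|^2&=L+O_*(\epsilon), & h(x)&=\langle\phi_x(u'),u^*\rangle+O_*(\epsilon).
\end{aligned}\tag{12}
$$

We argue by induction on $t=0,\dots,T$, with the hypothesis that $u_i\in\mathcal U$ for all $i<t$. Only this membership passes between rounds, so the errors do not compound.

**The determinant.** Let $\Phi=[\phi_1,\dots,\phi_t]$, and let $H_t$ be the principal submatrix of $H$ on the contexts played so far. By Lemma 5.1 and (2), $\Phi^\top\Phi\preceq2H_t+O_*(\epsilon)I$. The inequality $1+2y\le(1+y)^2$ and eigenvalue interlacing give
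$$\ell_t=\log\det(I+\Phi^\top\Phi/\lambda)\le2\log\det(I+H/\lambda)+O_*(\epsilon)\le2\Gamma.$$
For $t=T$ nothing more is needed, so let $t<T$. Then (12) also gives $\lambda I\preceq Z_t\preceq(\lambda+TL)I$.

**The ridge estimate.** Define $\hat u_t=Z_t^{-1}\sum_{i\le t}r_i\phi_i$. By (12),
$$Z_t(\hat u_t-u^*)=\sum_{i\le t}\xi_i\phi_i-\lambda u^*+O_*(\epsilon).$$
With $\delta'=(1-\epsilon^2)\delta$, the right side of (4) is at most $\nu\sqrt{\ell_t-2\log\delta}+2\nu\epsilon$. Taking $Z_t^{-1}$-norms therefore gives
$$\|\hat u_t-u^*\|_{Z_t}\le\beta_t+O_*(\epsilon).\tag{13}$$
By (5), $\beta_t+\sqrt\lambda S\le B(2\Gamma)\le\sqrt2B(\Gamma)\le\sqrt{2T}/4$. It follows that $\|\hat u_t\|\le\frac12\sqrt{T/\lambda}$, and the same holds at earlier times.

This also bounds the rewards. Since $r_i\phi_i=Z_i\hat u_i-Z_{i-1}\hat u_{i-1}$ and $\|\phi_i\|\ge1$, we have $|r_i|\le2T^{3/2}L$ for $i\le t$.

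**Training.** In the rescaled coordinates, gradient descent starts at $u^{(0)}=0$ and applies the map
$$u\mapsto u-\alpha\Big[\sum_{i\le t}\big(F_{x_i}(u)-r_i\big)\phi_{x_i}(u)+\lambda u\Big].$$
It ends at $u^{(J)}=u_t$; for $t=0$ it stays at $0$. If $u\in\mathcal U$, then by (12) and the bound on the rewards, the bracket equals
$$\sum_{i\le t}\big(\langle\phi_i,u\rangle-r_i\big)\phi_i+\lambda u+O_*(\epsilon)=Z_t(u-\hat u_t)+O_*(\epsilon).$$
Thus, as long as $u^{(j)}\in\mathcal U$,
$$u^{(j+1)}-\hat u_t=(I-\alpha Z_t)(u^{(j)}-\hat u_t)+\alpha\,O_*(\epsilon),\tag{14}$$
with an error bound independent of $j$. The eigenvalues of $I-\alpha Z_t$ lie in $[-\frac12,1-\alpha\lambda]$, so by (6) its norm is at most $1-\alpha\lambda\le\rho$. Since $\alpha\sum_{k\ge0}(1-\alpha\lambda)^k=1/\lambda\le1$, iterating gives
$$\|u^{(j)}-\hat u_t\|\le\rho^j\|\hat u_t\|+O_*(\epsilon)\tag{15}$$
whenever all earlier iterates lie in $\mathcal U$. But (15) implies $\|u^{(j)}\|\le\sqrt T+O_*(\epsilon)\le2\sqrt T$. So no iterate leaves $\mathcal U$. In particular $u_t\in\mathcal U$, which closes the induction.

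**Prediction.** By (12),
$$F_x(u_t)-h(x)=\langle\phi_x(u_t),\hat u_t-u^*\rangle+\langle\phi_x(u_t),u_t-\hat u_t\rangle+O_*(\epsilon).$$
By (13), the first term is at most $\beta_t\|\phi_x(u_t)\|_{Z_t^{-1}}+O_*(\epsilon)$ in absolute value. By (15), (6) and $\lambda\le TL/2$, the absolute value of the second is at most
$$\sqrt{2L}\cdot\frac\lambda{16T^2L^2}\cdot\frac12\sqrt{\frac T\lambda}+O_*(\epsilon)\le\frac1{32TL}+O_*(\epsilon).$$
The total additive error is below $1/(2T)$. ∎

## B Proof of Lemma A.1

We use Bernstein's and Chernoff's inequalities and the standard net bound for operator norms (Vershynin, 2018, Chapters 2 and 4).

The blocks $P_{l,k}$ vanish unless $l>k$, in which case
$$P_{l,k}=V_lD_{l-1}V_{l-1}\cdots D_{k+1}V_{k+1}.$$
Each hidden layer has two identical halves of size $n=m/2$. Each block of $P$ is therefore a sum of two copies of the corresponding block for one half, up to signs and zero padding. At the cost of a factor of two, we work with one half and keep the same notation. Now the $V_l$ are independent, with independent centered Gaussian entries. The variance is $1/n$ for $l\in\{1,L\}$ and $2/n$ otherwise.

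**A fixed vector.** Fix a unit vector $v_k$ in layer $k$, and put $v_j=D_jV_jv_{j-1}$ for $k<j<L$. Condition on $V_1,\dots,V_{j-1}$, and let $a$ be the activation vector of layer $j-1$. The rows $w$ of $V_j$ contribute independent subexponential terms
$$\langle w,v_{j-1}\rangle^2\,\mathbf 1\{\langle w,a\rangle>0\}$$
to $\|v_j\|^2$. If $a=0$, they all vanish. Otherwise the symmetry $w\mapsto-w$ shows that the indicator halves the mean. The conditional mean of $\|v_j\|^2$ is then $\|v_{j-1}\|^2$, or half of this when $j=1$.

By Bernstein's inequality, $\|v_j\|^2$ is within a factor $1\pm1/L$ of its conditional mean, except with probability $2e^{-cm/L^2}$. So, except with probability $2Le^{-cm/L^2}$, we have $\|v_j\|^2\le3$ for all $j$. When $k=0$ and $v_0=1$, the $v_j$ are the activations themselves, and the same event gives $\|v_j\|^2\ge\frac12(1-1/L)^{L-1}\ge1/6$.

**Claims (i) and (ii).** Let $b$ be a fixed unit vector in layer $l>k$. Given the earlier layers, $b^\top P_{l,k}v_k=b^\top V_lv_{l-1}$ is a centered Gaussian with variance at most $2\|v_{l-1}\|^2/n$. Hence
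$$\Pr\big(|b^\top P_{l,k}v_k|>\tau\big)\le4Le^{-cm\tau^2}\qquad(0<\tau\le1/L).$$

Let $q\ge s$ be an integer such that $\tau=C\sqrt{q\log m/m}\le1/L$. For each set of $q$ coordinates in a hidden layer, take a $1/4$-net of its unit sphere with at most $9^q$ points. For the input and output layers use $\pm1$. There are at most $L^2(9m)^{2q}$ choices of a block and two net points. For $C$ large, a union bound over them fails with probability at most $m^{-q}$.

Outside this event, every submatrix of a block with at most $q$ rows and $q$ columns has norm at most $2\tau$. Every such submatrix of $P$ then has norm at most $2L\tau$. Taking $q=s$ gives (ii). Taking $q=\lfloor m/(C^2L^2\log m)\rfloor$ and cutting $P$ into at most $\lceil N/q\rceil^2\lesssim1$ submatrices gives (i).

**Claim (iii).** Condition on the layers before a given hidden layer, and suppose its incoming activation has squared norm at least $1/6$. Its $n$ preactivations are then independent Gaussians of variance at least $c/m$. Each has absolute value at most $m^{-4/5}$ with probability $O(m^{-3/10})$. By Chernoff's inequality, only $O(m^{7/10})$ of them are this small, except with probability $e^{-m^{7/10}}$.

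Over all layers and both halves, at most $O(Lm^{7/10})\le s/2$ hidden units are this small. So any set $\mathcal I$ of $s$ hidden units satisfies
$$\|z_{\mathcal I}\|\ge\sqrt{s/2}\;m^{-4/5}\ge\tfrac12m^{-17/40}.$$

The total failure probability is at most $2m^{-s}+2Le^{-cm/L^2}+Le^{-m^{7/10}}$, which is below $e^{-\sqrt m}$ for $m\ge\operatorname{poly}(L)$. ∎
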